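# Lower Bounds for Fast Exact Max-kernel Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Curtin, Ram and Gray state that their algorithm FastMKS solves exact max-kernel search on $n$ objects in $O(c^{12}\gamma^2\log n)$ time, where $c$ is the expansion constant and $\gamma$ is the directional concentration constant. We show that this bound is false and determine what replaces it. There are planar sets with $c=2$ on which any search that prunes with ball bounds needs $\Omega(\log^{\gamma-3}n)$ kernel evaluations for any fixed $\gamma\ge4$. When $\gamma$ may be as large as $\log_2n+3$, it needs all $n$. Conversely, FastMKS takes $O(\log^\gamma n)$ time for fixed $c$ and $\gamma$, and $O(\gamma\log 2\Phi)$ time on sets of spread $\Phi$. Finally, assume the Orthogonal Vectors conjecture and allow inputs that are short sums of floating-point numbers. Then no index built in polynomial time achieves query time $n^{1-\xi}$ for a constant $\xi>0$, even when $c=2$ and $\gamma\le\frac12\log_2n$.

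## 1 Introduction

**Max-kernel search.** Given a set $S$ of $n$ objects, a Mercer kernel $\mathcal K$ and a query $q$, max-kernel search (MKS) asks for
$$\arg\max_{r\in S}\mathcal K(q,r).$$
Curtin, Ram and Gray [1] index $S$ with a cover tree in the kernel space and search it by branch-and-bound. To analyze their algorithm, FastMKS, they introduce the *directional concentration constant* $\gamma$, the number of balls needed to cover the data in a slab of the same width. Their Theorem 5.1 gives a query time of $O(c^{12}\gamma^2\log n)$.

One would like to know how far the exponents 12 and 2 can be lowered. It turns out that no exponents make this bound true, because $\gamma$ belongs in the exponent of $\log n$.

**Contributions.** In the lower bounds, $c\ge2$ is an integer and $n=c^L$.

- *A counterexample.* For $4\le\gamma\le L+3$ we give a planar set, with constants at most $c$ and $\gamma$, that forces $\sum_{j\le\gamma-3}\binom Lj(c-1)^j$ kernel evaluations. This holds for every search that prunes with ball bounds, whatever its tree and traversal order, and the query can be a point of $S$ (Theorem 4.1).
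- *A corrected analysis.* For every nonzero query, FastMKS takes $O\big(\gamma^2\binom{k+\gamma}{\gamma}\big)$ time with $k=O(c^2\log n)$ (Theorem 5.1). For $4\le\gamma\le L$ its worst case is therefore $(cL/\gamma)^{\Theta(\gamma)}$.
- *A lower bound for arbitrary indices.* Assume the Orthogonal Vectors conjecture, polynomial preprocessing, and inputs that are sums of floating-point numbers. For fixed $c$ and $0<\alpha\le1-1/c$, sets with $\gamma\le\alpha L$ admit no query exponent below $H_c(\alpha)$, the $c$-ary entropy (Theorem 6.1). The exponent of FastMKS is within a factor $1+o(1)$ of this as $\alpha\to0$.
- *The role of the spread.* FastMKS also takes $O(\gamma\log2\Phi)$ time, where $\Phi$ is the ratio of the largest to the smallest distance in $S$. Under the same assumptions, the power of $\log\Phi$ cannot be lowered by any index, even at the price of a polynomial in $\gamma$.

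### 1.1 Related work

The analysis in [1] adapts that of nearest-neighbor search (NNS) on cover trees [2], which bounds the number of iterations by the depth of the tree times the size of the candidate set. Curtin [3, §5.3] noticed that this step is unjustified. Elkin and Kurlin [4] gave a metric space in which it fails, and noted that the max-kernel analysis uses it too. Their example, like ours, leads the search through many branches in turn at geometrically decreasing scales.

That example refutes a proof and not a theorem. Indeed, Elkin and Kurlin [5] later recovered logarithmic query time for NNS, using a modified algorithm and the expansion constant of $S\cup\{q\}$. To our knowledge, the MKS bound has been neither recovered nor refuted. Our results show that no similar repair is possible for ball-based MKS.

Exact maximum inner product is conditionally hard in very low dimension. Williams [6] reached dimension $\omega((\log\log n)^2)$, Chen [7] reached $2^{O(\log^*n)}$, and Saha, Xu and Ye [8] reached every constructible superconstant dimension. These results do not bound $c$ or $\gamma$. We use Williams's reduction, and our contribution is an embedding that makes both constants small.

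**This paper.** Section 2 fixes the definitions. Section 3 builds the hard sets and bounds their constants. Section 4 applies them to branch-and-bound, Section 5 proves the upper bounds, and Section 6 treats arbitrary indices.

## 2 Max-kernel search

Write $\mathcal K(x,y)=\langle\varphi(x),\varphi(y)\rangle$ with $\varphi(x)\in\mathcal H$. We identify objects with their images, which we take to be distinct. Let $B_S(p,\Delta)$ be the set of points of $S$ within distance $\Delta$ of $p$, and let $\mathcal K(q,R)=\max_{r\in R}\mathcal K(q,r)$. All our examples use the linear kernel on $\mathcal H=\mathbb R^d$.

**Definition 2.1** ([9]). The *expansion constant* is the least $c\ge2$ such that $|B_S(p,2\Delta)|\le c|B_S(p,\Delta)|$ for all $p\in S$ and $\Delta>0$.

**Definition 2.2** ([1]). The *directional concentration constant* is the least $\gamma$ such that, for all unit vectors $u\in\mathcal H$, all $p\in S$ and all $\Delta>0$, the slab
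$$\Sigma=\{x\in S:|\langle u,x-p\rangle|\le\Delta\}$$
can be covered by $\gamma$ balls of radius $\Delta$.

Our results hold whether or not these balls must be centered in $S$.

**The algorithm.** A cover tree on $S$ consists of nested sets $C_i\subseteq C_{i-1}$, $i\in\mathbb Z$, growing from a single point to all of $S$. Points of $C_i$ are more than $2^i$ apart, and each point of $C_{i-1}$ has a parent in $C_i$ within distance $2^i$. Descendants of a node in $C_i$ thus lie within $2^{i+1}$ of it. FastMKS starts at the root. At level $i$ it lets $R$ be the set of children of its candidates $R_i$, and keeps
$$R_{i-1}=\{r\in R:\mathcal K(q,r)\ge\mathcal K(q,R)-2^i\|q\|\}.$$

**Ball bounds.** For $X\subseteq S$ and a center $\mu$ in the convex hull of $X$, put
$$U(X,\mu)=\langle q,\mu\rangle+\|q\|\max_{x\in X}\|x-\mu\|.$$

**Definition 2.3.** A *ball-bound search* may stop only when $S$ is covered by sets $X$, each with a center $\mu\in\operatorname{conv}X$ such that $\langle q,\mu\rangle$ has been evaluated and $U(X,\mu)\le\mathcal K(q,S)$. Each distinct center costs one evaluation.

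A point evaluated directly is the case $X=\{\mu\}$. FastMKS is a ball-bound search: take $X$ to be a pruned node with its descendants. It remains one with the cached radii, parent distances and other bases used in [1, Appendix E]. The ball-tree search of Ram and Gray [10] is another example.

## 3 Hard sets with small constants

We open the clusters of a balanced hierarchy one at a time, in depth-first order, each at a much smaller scale than the last. A slab should then see little more than the depth-first stack. The difficulty is to ensure this for every direction and position of the slab.

**The tree.** Fix integers $c\ge2$, $1\le h\le L$ and $d\ge2$, and let $n=c^L$. Start from the complete $c$-ary tree of depth $L$. Replace each internal node by a chain of $c-1$ binary nodes joined by right edges. The first $c-1$ children become the left children of the chain, and the last becomes its final right child.

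The resulting binary tree $T$ has $n$ leaves and height at most $(c-1)L$. Each node has at most $c$ times as many leaves as either of its children. Leaves correspond to words in $\{1,\dots,c\}^L$, and the number of left edges above a leaf is its number of letters other than $c$.

The *skeleton* is the set of internal nodes with fewer than $h$ left edges above them. Deleting it leaves subtrees that we call *blocks*. Each block contains exactly one leaf with at most $h$ left edges above it, namely its rightmost leaf. The number of blocks is therefore
$$m=V_c(L,h):=\sum_{j=0}^h\binom Lj(c-1)^j .$$

**The vectors.** Take nonzero vectors $z_0,\dots,z_n\in\mathbb Z^d$ of norm at most $\Lambda$, any $d$ of them linearly independent, with $z_0=(1,0,\dots,0)$. Give $z_0$ to every skeleton node, and $z_1,\dots,z_m$ to the blocks. Give the other $n-m$ vectors to the other internal nodes, one each. We write $z_v$ and $z_\beta$ for the vectors of a node $v$ and a block $\beta$.

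Put $\eta=(d\Lambda)^{-d}$, and let $\rho$ be the largest power of two not exceeding $\eta/(100\Lambda)$.

**The points.** All leaves start at the origin and move in $N=2m-1+(c-1)L\le3m$ steps. Step $i$ has scale $\varepsilon_i=\rho^{t_i}$, where $t_1<\dots<t_N$ are positive integers. To *split* a node $v$ at step $i$ is to add $\varepsilon_iz_v$ to the leaves of its left subtree. To *shift* a block $\beta$ is to add $\varepsilon_iz_\beta$ to all its leaves.

1. Visit the skeleton nodes and the blocks in preorder, left before right, one per step. Split each skeleton node and shift each block.
2. Then split the remaining internal nodes from the top down, using one step for each depth of $T$.

Let $S$ be the set of final positions. A leaf moves at most once per step, so
$$\text{its total movement after step } i\text{ is at most }2\Lambda\rho\varepsilon_i\le\eta\varepsilon_i/50.\tag{3.1}$$
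Suppose that the lowest common ancestor $v$ of leaves $x,y$ splits at step $i$, with $x$ on the left. The two leaves move together before step $i$, so
$$\|x-y-\varepsilon_iz_v\|\le\eta\varepsilon_i/25.\tag{3.2}$$
In particular $\|x-y\|\ge\varepsilon_i/2$, and $|S|=n$.

**Lemma 3.1.** *The expansion constant of $S$ is at most $c$.*

*Proof.* We may assume $B_S(x,2\Delta)\ne\{x\}$. Let $v$ be the lowest node whose subtree contains this ball, and let it split at step $i$. Then $2\Delta\ge\varepsilon_i/2$. The leaves under the child of $v$ containing $x$ move with $x$ through step $i$. By (3.1), they lie within $\eta\varepsilon_i/25\le\Delta$ of $x$. They make up at least a $1/c$ fraction of the leaves under $v$. ∎

**Theorem 3.1.** *If $t_i=Ni^2+i$, then $S$ has directional concentration constant at most $\max\{2d,\,h+d+1\}$. If $t_i=i$, the constant is at most $2(d+cL)$.*

*Proof.* Fix a slab $\Sigma$ with unit normal $u$ and half-width $\Delta$. Call a vector $z$ *flat* if $|\langle u,z\rangle|\le\eta$.

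At most $d-1$ of $z_0,\dots,z_n$ are flat. Indeed, any $d$ of them are the rows of a matrix $Z$ with $|\det Z|\ge1$ and operator norm at most $\sqrt d\Lambda$. Hence $\|Zu\|\ge(\sqrt d\Lambda)^{1-d}>\sqrt d\,\eta$.

*Clusters.* Call step $i$ *early* if $\eta\varepsilon_i>8\Delta$, and *late* if $4\Lambda\varepsilon_i\le\Delta$. Since $32\Lambda/\eta<1/\rho$, at most one step is neither. We call it the *middle* step.

At any moment, a *cluster* is a maximal subtree whose root has not been split. Each leaf moves at most $\Delta/2$ during the late steps. So a cluster present after all the non-late steps is covered by the ball of radius $\Delta$ around any of its points. It suffices to count those clusters that meet $\Sigma$.

Let $\nu$ be the number of clusters that meet $\Sigma$ after the early steps. The middle step at most doubles this number, and adds at most one to it if that step belongs to phase 1.

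Call a node a *fork* if it splits early and both its subtrees meet $\Sigma$. Then $\nu$ is one more than the number of forks. If a fork $v$ splits at step $i$, then (3.2) gives
$$\varepsilon_i\big(|\langle u,z_v\rangle|-\eta/25\big)\le2\Delta<\eta\varepsilon_i/4,$$
so $z_v$ is flat.

If $z_0$ is not flat, no fork is in the skeleton, and the forks carry distinct flat vectors. Then $\nu\le d$, and $2d$ balls suffice. From now on let $z_0$ be flat, so that at most $d-2$ other vectors are flat.

*Steep blocks.* Let $y$ be the rightmost leaf of $T$ that lies in $\Sigma$. Call a block $\beta$ *steep* if it meets $\Sigma$, does not contain $y$, is shifted early, and $z_\beta$ is not flat. Let $\sigma$ be the number of steep blocks.

Take a steep block $\beta$ shifted at step $s$, and a point $x\in\beta\cap\Sigma$. The lowest common ancestor of $x$ and $y$ is a skeleton node, split at some step $i<s$. Skeleton splits contribute $\lambda z_0$ to $x-y$, with $\varepsilon_i/2\le\lambda\le2\varepsilon_i$. Apart from these and the shift of $\beta$, all moves of $x$ and $y$ come after step $s$. Therefore
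$$\big|\lambda\langle u,z_0\rangle+\varepsilon_s\langle u,z_\beta\rangle\big|\le2\Delta+\eta\varepsilon_s/25\le\eta\varepsilon_s/2.$$
Since $\eta<|\langle u,z_\beta\rangle|\le\Lambda$, we get $\eta\varepsilon_s/2\le\lambda|\langle u,z_0\rangle|\le2\Lambda\varepsilon_s$, and so
$$\frac\eta4\,\rho^{\,t_s-t_i}\le|\langle u,z_0\rangle|\le4\Lambda\,\rho^{\,t_s-t_i}.$$
Because $16\Lambda/\eta<1/\rho$, the integer $t_s-t_i$ is the same for all steep blocks.

If $t_i=Ni^2+i$, this integer is $N(s^2-i^2)+(s-i)$ with $0<s-i<N$. It determines $s-i$ and $s+i$, and hence $s$. So $\sigma\le1$. If $t_i=i$, then $s$ is determined by $i$, which is the splitting step of an ancestor of $y$. So $\sigma\le(c-1)L$.

*The count.* After the early steps, every cluster either lies inside a shifted block or is a union of unshifted blocks. A shifted block that meets $\Sigma$ contributes one to $\nu$, plus the number of forks inside it. Shifted blocks with flat vectors and forks inside blocks together number at most $d-2$.

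Suppose that the block of $y$ is shifted early. Then so is every block that meets $\Sigma$. Thus $\nu\le(d-2)+\sigma+1$, and $2(d-1+\sigma)$ balls suffice.

Otherwise the first non-early step belongs to phase 1. Let $v$ be the skeleton node or block root that it visits. The clusters outside the shifted blocks are the subtree of $v$ and one right subtree for each left edge above $v$. There are at most $h+1$ of them. Including the middle step, $(d-2)+\sigma+(h+1)+1=h+d+\sigma$ balls suffice.

Substituting the two bounds on $\sigma$ completes the proof. ∎

## 4 Limits of branch-and-bound

In the plane, we shift every block away from the query by much less than its distance to any other block. A ball that contains points of two blocks is then too large to prune.

**Theorem 4.1.** *Let $c\ge2$ and $1\le h\le L$ be integers, $n=c^L$ and $m=V_c(L,h)$. There are a set $S\subset\mathbb Z^2$ of $n$ points and a nonzero query $q\in S$ such that, under the linear kernel:*

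1. *$S$ has expansion constant at most $c$ and directional concentration constant at most $h+3$;*
2. *every ball-bound search makes at least $m$ evaluations on $q$.*

*The coordinates have $O(m^3\log n)$ bits.*

*Proof.* Use Section 3 with $d=2$, $z_j=(1,j)$, $\Lambda=n+1$ and $t_i=Ni^2+i$. Lemma 3.1 and Theorem 3.1 give the first claim.

Let $q=(0,-1)$. Skeleton splits do not change $\mathcal K(q,\cdot)$, and all other moves decrease it. If $x$ is in a block shifted at step $s$, then by (3.1)
$$-\Lambda\varepsilon_s\le\mathcal K(q,x)<0.$$
In particular $\mathcal K(q,S)<0$. A point $y$ in another block is separated from $x$ at a step $i<s$, so
$$\|x-y\|\ge\varepsilon_i/2\ge\varepsilon_s/(2\rho)\ge50\Lambda\varepsilon_s.\tag{4.1}$$

Suppose that $X$ meets two blocks and $\mu\in\operatorname{conv}X$. Let $x$ minimize $\mathcal K(q,\cdot)$ on $X$, and take $y\in X$ in a different block. Then
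$$U(X,\mu)\ge\mathcal K(q,x)+\tfrac12\|x-y\|>0>\mathcal K(q,S).$$
So each set in the final cover lies within one block, and every block has an evaluated center in its convex hull. A block shifted at step $s$ has diameter at most $\varepsilon_s/25$, so by (4.1) these hulls are disjoint. This proves the second claim.

Finally, scale $S$ by $1/\varepsilon_N$ and translate it to contain $q$. These operations preserve both constants and every inequality $U(X,\mu)\le\mathcal K(q,S)$. The coordinates become integers with $O(t_N\log(1/\rho))=O(m^3\log n)$ bits. ∎

With $c=2$ and $h=2$, we have $\gamma\le5$, coordinates of polylogarithmic length, and $\Omega(\log^2n)$ evaluations. This contradicts Theorem 5.1 of [1]. With $h=L$, we have $\gamma\le\log_2n+3$ and $n$ evaluations. So no bound polynomial in $c$, $\gamma$ and $\log n$ holds.

**Remark.** Some restriction on the algorithm is necessary here, because binary search on the convex hull solves planar MKS in $O(\log n)$ arithmetic operations. Section 6 removes the restriction by letting the dimension grow.

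## 5 Runtime analysis

We use two lemmas. The first is the usual growth argument for expansion constants (compare [2] and [5, Lemma 2.4]). The second replaces the incorrect estimate "depth times width". Both are proved in the appendix.

**Lemma 5.1.** *For each $z\in S$, at most $8c^2\ln n$ integers $j$ admit a point $x\in S$ with $2^j<\|x-z\|\le2^{j+1}$.*

**Lemma 5.2.** *Suppose a finite rooted tree has at most $w$ nodes at each depth, and each root-to-leaf path has at most $k$ nodes with two or more children. Then the tree has at most $\binom{k+w-1}{k}$ leaves.*

As usual, kernel evaluations and arithmetic operations have unit cost, and levels at which no candidate has a new child are skipped.

**Theorem 5.1.** *Let $S$ have $n\ge2$ points, spread $\Phi$, and constants at most $c$ and $\gamma$. Put $k=\lceil56c^2\ln n\rceil$. On any cover tree and any query with $\mathcal K(q,q)>0$, FastMKS takes time*
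$$O\left(\min\left\{\gamma\log2\Phi,\ \gamma^2\binom{k+\gamma}{\gamma}\right\}\right).$$

*Proof.* Rescale so that $\|q\|=1$, and define the *gap* $g(x)=\mathcal K(q,S)-\mathcal K(q,x)$. Definition 2.2 gives:

$(\ast)$ A subset of $S$ with pairwise distances greater than $2\Delta$, whose gaps lie in an interval of length $\Delta$, has at most $\gamma$ points.

*Work per level.* The ancestor in $C_i$ of an optimal point has gap at most $2^{i+1}$ and is never pruned. So the points of $R_i$ have gap at most $2^{i+2}$, and their children have gap at most $5\cdot2^i$. The children are more than $2^{i-1}$ apart. Applying $(\ast)$ to 20 intervals of length $2^{i-2}$ gives $|R|\le20\gamma$.

Call level $i$ *active* if some $p\in R_i$ has a child $r\ne p$. In that case
$$2^{i-1}<\|p-r\|\le2^i.\tag{5.1}$$
The value $\mathcal K(q,R)$ is constant across a run of inactive levels. One pass over the candidates therefore finds which of them survive until their next new child, and hence finds the next active level. The time is $O(\gamma)$ per active level. By (5.1) there are at most $\log_2\Phi+2$ active levels, which gives the first bound.

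*An auxiliary tree.* Let $P_j$ be a maximal subset of $\{x\in S:g(x)\le2^j\}$ with pairwise distances greater than $2^{j+1}$. By $(\ast)$, $|P_j|\le\gamma$. By maximality, each point of $P_{j-1}$ can be given a parent in $P_j$ within distance $2^{j+1}$.

Restrict $j$ to a finite interval that contains $i+2$ for every active level $i$, and whose top set $P_j$ is a single point. This gives a tree $F$ with at most $\gamma$ nodes per depth. Descendants of a node in $P_j$ lie within $2^{j+2}$ of it.

Call $j$ *busy at* $z\in S$ if some $x\in S$ has $2^{j-2}<\|x-z\|\le2^{j+5}$. By Lemma 5.1, at most $k$ integers are busy at any one point.

Suppose a node in $P_j$ has two children, and let $z$ be a leaf of $F$ below it. The children are more than $2^j$ apart and both lie within $6\cdot2^j$ of $z$. So $j$ is busy at $z$. By Lemma 5.2, $F$ has at most $\binom{k+\gamma-1}{k}$ leaves.

*Charging the active levels.* Let $i$ be active, with $p$ and $r$ as in (5.1). Since $g(p)\le2^{i+2}$, the point $p$ is within $2^{i+3}$ of a node in $P_{i+2}$. That node is within $2^{i+4}$ of a leaf $z$ of $F$. Thus $p$ and $r$ both lie within $25\cdot2^i$ of $z$, and by (5.1) one of them is farther than $2^{i-2}$ from $z$. So $i$ is busy at $z$.

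The number of active levels is therefore at most
$$k\binom{k+\gamma-1}{k}\le\gamma\binom{k+\gamma}{\gamma},$$
which gives the second bound. ∎

Let $W$ be the largest number of kernel evaluations that FastMKS makes on a nonzero query, over all sets of $n=c^L$ points with constants at most $c$ and $\gamma$.

**Corollary 5.1.** *For integers $c\ge2$ and $4\le\gamma\le L$,*
$$\log W=\Theta\big(\gamma\log(cL/\gamma)\big)$$
*with absolute constants. For fixed $c$ and $\gamma$, $W$ is $\Omega(\log^{\gamma-3}n)$ and $O(\log^\gamma n)$.*

*Proof.* Apply Theorem 4.1 with $h=\gamma-3\ge\gamma/4$. Then
$$W\ge V_c(L,h)\ge\max\{c^h,(L/h)^h\}\ge(cL/\gamma)^{\gamma/8}.$$
In the other direction, $k\le57c^3L$ gives
$$\binom{k+\gamma}{\gamma}\le\big(e(1+k/\gamma)\big)^\gamma\le(158c^3L/\gamma)^\gamma\le(cL/\gamma)^{11\gamma}.\tag{5.2}$$
The bounds for fixed $c$ and $\gamma$ follow directly from the two theorems. ∎

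## 6 Arbitrary indices

The shifts of the blocks can also encode a hard problem. The sets we obtain have very large spread, as Theorem 5.1 requires, but they have short descriptions.

**The model.** We use the linear kernel on a word RAM. Each coordinate is given as a sum of floating-point terms $a2^t$, with the integers $a$ and $t$ written in binary. Let $b\ge\log n$ bound the description length of a point or query.

Such sums can be added and multiplied in time polynomial in their length. So can their signs be found: add the terms in order of decreasing exponent until the rest cannot change the sign. Hence linear scan costs $nb^{O(1)}$, and each operation of FastMKS costs $b^{O(1)}$. An *index* is any data structure built in time $(nb)^{O(1)}$.

The Orthogonal Vectors problem asks whether two lists of $Q$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one from each list. The *Orthogonal Vectors conjecture* (OVC) says that for each $\xi>0$ there is a $C$ for which this cannot be decided in time $O(Q^{2-\xi})$ when $D=C\log Q$. It follows from the Strong Exponential Time Hypothesis [11]. We use the following result.

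**Lemma 6.1** (Williams [6, Theorem 2.1]). *For $1\le\ell\le D$, one can in time $Q\cdot D^{O(D/\ell)}$ replace the vectors $x,y$ of the two lists by vectors $x',y'\in\mathbb Z^{\ell+1}$, and produce $D^{O(D/\ell)}$ integers $\kappa$, with the following property. An orthogonal pair exists if and only if $\langle x',y'\rangle=\kappa$ for some pair and some listed $\kappa$. All these numbers have $O((D\log D)/\ell)$ bits.*

The next lemma is the embedding. It obtains general position by the standard device of perturbing along the moment curve.

**Lemma 6.2.** *Let $m=V_c(L,h)$, and let $a_1,\dots,a_m\in\mathbb Z^{d-1}$ have entries of absolute value at most $A$, where $A\ge1$ is an integer. The vectors in Section 3 can be chosen so that the following holds for either choice of the $t_i$ in Theorem 3.1.*

*Suppose that $w\in\mathbb Z^{d-1}$ has entries of absolute value at most $A$, and $\langle w,a_j\rangle\ne0$ for all $j$. Then for $q=(0,w)$ and every $x$ in block $j$, the value $\mathcal K(q,x)$ has the sign of $\langle w,a_j\rangle$.*

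*Moreover, $b$, $\log(1/\rho)$ and the construction time per point are polynomial in $c$, $L$, $d$ and $\log A$.*

*Proof.* Put $a_j=0$ for $j=0$ and for $j>m$. Let $M=dAn^{d^2}$ and $\Lambda=2dAM$, and set
$$z_j=(1,j,j^2,\dots,j^{d-1})+M\,(0,a_j),\qquad0\le j\le n.$$
The determinant of any $d$ of these vectors is congruent modulo $M$ to a nonzero Vandermonde determinant of absolute value less than $M$. So they are linearly independent.

For $1\le j\le m$, the integer $\langle q,z_j\rangle$ differs from $M\langle w,a_j\rangle$ by less than $M$. It is therefore nonzero and has the same sign. Let block $j$ be shifted at step $s$. Its earlier moves are orthogonal to $q$. By (3.1), its later moves change $\mathcal K(q,x)$ by at most $\|q\|\eta\varepsilon_s/50\le\varepsilon_s/50$. So $\mathcal K(q,x)$ has the sign of $\varepsilon_s\langle q,z_j\rangle$.

Each point makes at most $(c-1)L+1$ moves, and each move adds one floating-point term per coordinate. The size bounds follow from $t_i=O(n^3)$ and $\log(1/\rho)=O(d\log(d\Lambda))$. ∎

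One MKS query thus decides whether some $\langle w,a_j\rangle$ is positive. Write
$$H_c(\alpha)=\alpha\log_c(c-1)-\alpha\log_c\alpha-(1-\alpha)\log_c(1-\alpha).$$

**Theorem 6.1.** *Assume OVC, and let $\xi>0$. In the model above:*

1. *Fix an integer $c\ge2$ and $0<\alpha\le1-1/c$. No index answers exact MKS queries in time $n^{H_c(\alpha)-\xi}\,b^{O(1)}$ on all sets with expansion constant at most $c$ and $\gamma\le\alpha\log_cn$.*
2. *No index answers exact MKS queries in time $(\log2\Phi)^{1-\xi}(\gamma b)^{O(1)}$ on all sets with expansion constant 2.*

*Proof.* We may take $\xi<1$. Suppose that such an index is built in time $O((nb)^a)$, with $a\ge1$. We use the standard device of indexing small groups separately. Put $\theta=1/(2a)$. Given an instance with $D=C\log Q$ and $Q$ large, choose $n=c^L$ with $Q^\theta/c<n\le Q^\theta$.

*Part 1.* Apply Lemma 6.1 with $\ell=\lceil(\log n)^{1/3}\rceil$. It produces $Q^{o(1)}$ integers $\kappa$. The odd integer
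$$1-2(\langle x',y'\rangle-\kappa)^2$$
is positive exactly when $\langle x',y'\rangle=\kappa$. As in [6, 7], expanding the square writes it as $\langle w(y,\kappa),a(x)\rangle$, where $a(x)=(x',1)\otimes(x',1)$ and $w(y,\kappa)$ is an integer vector.

Take $d=(\ell+2)^2+1=o(L)$, $h=\lfloor\alpha L\rfloor-d-1$ and $t_i=Ni^2+i$. By Lemma 3.1 and Theorem 3.1, the sets of Lemma 6.2 have expansion constant at most $c$ and $\gamma\le\alpha L$. They have $b=(\log Q)^{O(1)}$, and by Stirling's formula
$$m\ge\binom Lh(c-1)^h=n^{H_c(\alpha)-o(1)}.$$

Divide the vectors $a(x)$ into $\lceil Q/m\rceil$ groups of size $m$, repeating vectors if needed. Embed and index each group, and query each index with every $(0,w(y,\kappa))$. An orthogonal pair exists if and only if some answer has a positive kernel value. The total time is
$$\frac Qm\Big(n^a+Q\,n^{H_c(\alpha)-\xi}\Big)Q^{o(1)}\le Q^{3/2+o(1)}+Q^{2-\theta\xi+o(1)}.$$
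Since $\theta$ does not depend on $C$, this contradicts OVC.

*Part 2.* Take $c=2$, $h=L$ and $t_i=i$, so that $m=n$. Use $a(x)=(1,-2x)$ and $w(y)=(1,y)$. Their inner product is odd, and is positive exactly when $\langle x,y\rangle=0$. Here $d=D+2$, so Theorem 3.1 gives $\gamma=O(\log Q)$. By (3.2),
$$\log\Phi=O(N\log(1/\rho))=n(\log Q)^{O(1)}.$$
A query takes time $n^{1-\xi}Q^{o(1)}$, and the same grouping contradicts OVC. ∎

Since $H_2(1/2)=1$, part 1 rules out query time $n^{1-\xi}$ when $c=2$ and $\gamma\le\frac12\log_2n$. For small $\alpha$, it shows that FastMKS is nearly the best possible index. By (5.2), the query exponent of FastMKS is at most $\alpha\log_c(1/\alpha)+11\alpha$, while $H_c(\alpha)\ge\alpha\log_c(1/\alpha)$. For fixed $c$, the ratio of these tends to 1 as $\alpha\to0$.

**Remark.** The proof uses only the sign of the returned kernel value. Theorem 6.1 therefore also applies to the relative value approximation of [1], for any relative error less than 1.

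## 7 Conclusion

Directional concentration does control the cost of FastMKS, but as an exponent. For fixed $c$, the worst-case cost is polylogarithmic when $\gamma$ is constant, subpolynomial when $\gamma=o(\log n)$, and linear by the time $\gamma$ reaches $\log_cn+3$. A bound of $O(\gamma\log n)$ does hold for data of polynomial spread, so our worst-case examples do not conflict with the speedups measured in [1].

Two questions remain. For fixed $c$ and $\gamma$, we have located the exponent of $\log n$ only between $\gamma-3$ and $\gamma$. We also do not know whether, in that regime, an index of linear size that goes beyond ball bounds can achieve $O(\log n)$ query time for every spread.

## Appendix

### A Proof of Lemma 5.1

Let $x\in S$ be at distance $\delta\in(2^j,2^{j+1}]$ from $z$. The balls $B_S(z,\delta/3)$ and $B_S(x,\delta/3)$ are disjoint subsets of $B_S(z,4\delta/3)$. Also
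$$|B_S(z,\delta/3)|\le|B_S(x,4\delta/3)|\le c^2|B_S(x,\delta/3)|.$$
It follows that
$$|B_S(z,2^{j+2})|\ge(1+c^{-2})\,|B_S(z,2^{j-2})|.$$
Within one residue class of $j$ modulo 4, these factors multiply. So each class contains at most $\ln n/\ln(1+c^{-2})\le2c^2\ln n$ such integers. ∎

### B Proof of Lemma 5.2

We use induction on $k$. A tree without a branching node has one leaf. Otherwise, take the highest branching node and order its child subtrees by decreasing height.

At every depth reached by the $j$th subtree, each of the previous $j-1$ subtrees also has a node. So the $j$th subtree has at most $w-j+1$ nodes per depth, and in particular $j\le w$. Its paths have at most $k-1$ branching nodes. The number of leaves is therefore at most
$$\sum_{i=1}^w\binom{k+i-2}{k-1}=\binom{k+w-1}{k}.\qquad∎$$
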